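# AN EXTREMAL PROPERTY OF THE HISTOGRAM ON SPHERES

Claude

*Autonomous unpublished manuscript*

Bertrand-Retali and Ait-Hennani [1] studied three estimators of a density on a sphere: the histogram, the spherical cap estimator and the kernel estimator. Under hypotheses on the kernel, all three converge uniformly under the same condition. Their treatment of caps goes through a comparison with the cells of a histogram, and it suggests a question: *when the variances are made equal, which of these estimators has the smallest uniform error?*

We show that it is the histogram, in two senses. In part B, the density is uniform and the number of cells exceeds an absolute constant. The uniform error of the histogram is then stochastically smaller than that of the cap estimator, and of any other moving window with the area of a cell, for every sample size and in every dimension. In part C, the number of cells tends to infinity without exceeding the sample size. We prove that, to first order, no non-negative kernel with the same variance has a smaller random error. For the uniform density, the kernels and the dimensions are arbitrary. For a continuous density on a fixed sphere, we suppose that the squared kernel concentrates near its pole. As a consequence, on spheres of dimension at least two, the tail hypothesis in the necessary condition of [1] can be removed.

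In Euclidean space, asymptotic comparisons can be drawn from the limit theorems of Smirnov [10], Bickel and Rosenblatt [2], Stute [11] and Giné and Guillou [7]. These require a fixed dimension, a fixed regular kernel and a restricted range of bandwidths. Two exact results are closer to part B. When the sample size is a Poisson variable, the stochastic ordering follows from Finner's inequality [5]; the difficulty here is that the sample size is fixed. Zderzhikov and Shabanov [13] proved that a collector who draws coupons in groups of a given size, dividing the number of coupons, finishes stochastically soonest by drawing uniformly among the blocks of a partition. This is the finite analogue of part B for the single event that no window is empty.

2020 *Mathematics Subject Classification*: 62G07, 60E15, 62H11.

*Key words and phrases*: histogram, spherical cap estimator, kernel estimator, stochastic order, scan statistic.

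Throughout, $S$ is the unit sphere of $\mathbb R^s$, $s\ge2$, and $\mu$ is its area measure, normalized to have mass 1. The sample $X_1,\dots,X_n$ has density $f$ with respect to $\mu$. We write $\|\cdot\|$ for the essential supremum norm, so our lower bounds also hold for the ordinary supremum. We denote relative entropy by $H(\cdot\mid\cdot)$ and the Poisson law with mean $\theta$ by $\pi_\theta$. For $y\ge-1$, we put
$$\psi(y)=(1+y)\log(1+y)-y=y\int_0^1\log(1+vy)\,dv=y^2\int_0^1\frac{1-v}{1+vy}\,dv .$$
Thus $\psi(y)/y$ is increasing and concave, while $\psi(y)/y^2$ is decreasing and at most 1.

## A. The histogram estimator

Let $\Delta_1,\dots,\Delta_m$ be a partition of $S$ into cells of area $1/m$. The grid of [1] is an example, provided that the additional polar cells are not cut out. If $N_j$ observations fall in $\Delta_j$, the histogram is
$$\widehat f_n(x)=mN_j/n\qquad(x\in\Delta_j).$$

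In this part $f=1$. Let $\theta=n/m$, and let $I=\{a,\dots,b\}$ be an interval of non-negative integers with $a\le\theta\le b$. For $Y$ with law $\pi_\theta$, define $J$ by
$$e^{-J}=\inf_{u\in\mathbb R}E\big[e^{u(Y-\theta)};\,Y\in I\big].\tag{1}$$
We shall need the following bound:

*For all $n$ and $m$,*
$$P[N_j\in I\text{ for all }j]\ge e^{-mJ}.\tag{2}$$

*Proof.* We represent the multinomial law by conditioned Poisson variables, as in Levin [9]. If $a<\theta<b$, the infimum in (1) is attained at some $u$, and
$$\sigma(i)=e^{J+u(i-\theta)}\mathbf 1_I(i)\,\pi_\theta(i)$$
is a probability with mean $\theta$. If $\theta$ is $a$ or $b$, then $e^{-J}=\pi_\theta(\theta)$, and the same is true after shrinking $I$ to $\{\theta\}$. In both cases
$$\sigma^{*m}(n)=e^{mJ}\,\pi_n(n)\,P[N_j\in I\text{ for all }j].$$

The law $\sigma$ is ultra-log-concave, which means that $i!\,\sigma(i)$ is a log-concave sequence supported on an interval. This property is preserved by convolution [12]. By [8, Theorem 2], an ultra-log-concave law with integer mean $n$ gives the point $n$ a mass at least $\pi_n(n)$. Applying this to $\sigma^{*m}$ proves (2). ∎

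## B. The spherical cap and other windows

A *window* is a family of sets $B_x=\{y\in S:\langle x,y\rangle\in A\}$, where $A$ is any Borel subset of $[-1,1]$. Caps correspond to $A=[\tau,1]$. Suppose that $\mu(B_x)=1/m$, let $\nu_x$ be the number of observations in $B_x$, and put
$$\widetilde f_n(x)=m\nu_x/n .$$
When $f=1$, the variables $\widetilde f_n(x)$ and $\widehat f_n(x)$ have the same law at each point. Our first theorem compares their extreme values.

*There are absolute constants $c>0$ and $m_0$ with the following property. Let $f=1$. For all $s\ge2$, $n\ge1$ and $m\ge m_0$, for every window of area $1/m$ and every interval $T\subset\mathbb R$,*
$$P\big[\widetilde f_n(x)\in T\text{ for almost all }x\big]\le P\big[\widehat f_n(x)\in T\text{ for all }x\big]^{1+c}.\tag{3}$$
*In particular, $\|\widehat f_n-1\|$ is stochastically smaller than $\|\widetilde f_n-1\|$.*

The proof considers the sample conditioned on the event on the left of (3). We bound its entropy from below by looking at two windows which overlap by half.

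### 1. An entropy inequality

Here $f$ is any density bounded by $F$. Let $P_1=f\mu$ and $P=P_1^{\otimes n}$. Given $R\subset S$, replace each observation outside $R$ by a symbol $*$. For a law $Q$ on $S^n$, let $H_R(Q)$ be the relative entropy of the image of $Q$ under this operation with respect to the image of $P$. Put
$$\gamma(p)=1-\frac{1-p}{\log(1/p)} .$$
This function is decreasing on $]0,1[$ and tends to 1 at 0.

*If $\mu(R)=r$ and $0<Fr<1$, then, $dg$ being the Haar probability on the rotation group,*
$$\int H_{gR}(Q)\,dg\le\frac r{\gamma(Fr)}\,H(Q\mid P).\tag{4}$$

This is a form of the Shearer–Finner inequality for a fixed sample size. Related inequalities under a conservation constraint appear in [3] and [4].

*Proof.* First let $n=1$ and $Q=hP_1$. Put $p=P_1(R)$ and $d=Q(R)-p$; we may suppose $p>0$. Then
$$H_R(Q)=\int_R\psi(h-1)\,dP_1+(1-p)\,\psi\Big(\frac{-d}{1-p}\Big).$$
The last term is at most $d^2/(1-p)$. Since $d/p\le(1-p)/p$, Jensen's inequality and the monotonicity of $\psi(y)/y^2$ give
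$$\int_R\psi(h-1)\,dP_1\ge p\,\psi(d/p)\ge d^2\,\frac{\log(1/p)-1+p}{(1-p)^2}.$$
It follows that $H_R(Q)\le\gamma(p)^{-1}\int_R\psi(h-1)\,dP_1$, where $p\le Fr$. We apply this to $gR$ and integrate. Each point belongs to $gR$ with probability $r$, so we obtain (4).

For general $n$, let $Q_i$ be the conditional law under $Q$ of $X_i$ given $X_1,\dots,X_{i-1}$. The chain rule and the convexity of relative entropy give
$$H(Q\mid P)=\sum_iE_QH(Q_i\mid P_1),\qquad H_{gR}(Q)\le\sum_iE_QH_{gR}(Q_i).$$
The case $n=1$ completes the proof. ∎

### 2. Reduction of the theorem

We return to $f=1$ and $\theta=n/m$. The interval $T$ corresponds to an interval $I=\{a,\dots,b\}\subset\{0,\dots,n\}$ of admissible counts. Let $p_W$ and $p_H$ be the probabilities in (3) for the window and for the histogram.

If the theorem is false, there is a sequence of examples with $m\to\infty$ and $p_W>p_H^{1+o(1)}$. The dimension, the sample size, the window and $I$ may all vary. Limits are taken along this sequence, and we pass freely to subsequences. In particular, we suppose $\theta\to\theta_0\in[0,\infty]$. Note that $p_W>0$ and $p_H<1$.

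Let $Q$ be the law of the sample conditioned on the event on the left of (3). It is invariant under rotations. Hence, for every $x$,
$$Q[\nu_x\in I]=1,\qquad E_Q\nu_x=\theta .$$
Thus $a\le\theta\le b$. By (2), the entropy $D=H(Q\mid P)=\log(1/p_W)$ satisfies
$$D\le(1+o(1))\log(1/p_H)\le(1+o(1))\,mJ.\tag{5}$$

Fix $x$. The function $x'\mapsto\mu(B_x\cap B_{x'})$ is continuous, because rotations act continuously on $L^1(\mu)$. It equals $1/m$ at $x$ and its mean is $1/m^2$. As $S$ is connected, we can choose $x'$ with
$$\mu(B_x\cap B_{x'})=1/(2m).$$
Let $U,V,W$ count the observations in $B_x\setminus B_{x'}$, $B_x\cap B_{x'}$ and $B_{x'}\setminus B_x$. For any collection of these variables, $H(\cdot)$ will denote the relative entropy of its law under $Q$ with respect to its law under $P$. We apply (4) to $B_x$, to $B_{x'}$ and to their union. By the invariance of $Q$,
$$H(U,V),\ H(V,W)\le(1+o(1))\frac Dm,\qquad H(U,V,W)\le\Big(\frac32+o(1)\Big)\frac Dm.\tag{6}$$

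Finally, put
$$\varepsilon=P[\nu_x\notin I]>0,\qquad w=1+\min(\theta-a,\,b-\theta).$$
If $\theta<1$, then $\{0,1\}\subset I$, and so $\varepsilon\le\theta^2$. We derive a contradiction in three cases, which exhaust the possibilities up to subsequences.

### 3. The case $\varepsilon\to0$

Let $Z$ be either $\nu_x$ under $P$ or the Poisson variable $Y$. If $P[Z\notin I]\to0$, then
$$E[(Z-\theta)^2;Z\notin I]=o(\theta),\qquad \big(E[Z-\theta;Z\notin I]\big)^2=o(\theta)\,P[Z\notin I].\tag{7}$$
For $\theta_0>0$, the first estimate follows from $E(Z-\theta)^4=O(\theta^2)$. For $\theta_0=0$, it follows from $E[Z^2;Z\ge2]\le2\theta^2$. The second follows from the first by the Cauchy–Schwarz inequality.

Expand the indicator of $\{\nu_x\notin I\}$ in the orthonormal basis formed by products of the standardized variables $\mathbf 1_{B_x}(X_i)$. Let $\beta_j$ be the squared norm of its component of degree $j$. Then $\sum\beta_j=\varepsilon$ and $\beta_0=\varepsilon^2$. By symmetry and (7),
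$$\beta_1=\frac{(E[\nu_x-\theta;\nu_x\notin I])^2}{\theta(1-1/m)}=o(\varepsilon).$$
The correlation of $\mathbf 1_{B_x}(X_i)$ and $\mathbf 1_{B_{x'}}(X_i)$ is $\rho=(m-2)/(2m-2)\le1/2$. The same expansion at $x'$ therefore gives
$$P[\nu_x\notin I,\ \nu_{x'}\notin I]=\sum_j\rho^j\beta_j\le(1/4+o(1))\,\varepsilon .$$
Consequently,
$$H(U,V,W)\ge-\log P[\nu_x\in I,\ \nu_{x'}\in I]\ge(7/4-o(1))\,\varepsilon .$$
By (6), $D\ge(7/6-o(1))\,m\varepsilon$. To contradict (5), it remains to prove
$$\log(1/p_H)\le(1+o(1))\,m\varepsilon.\tag{8}$$

If $m\varepsilon\to0$, this follows from $p_H\ge1-m\varepsilon$. Suppose that $m\varepsilon$ is bounded away from 0. Then $n\to\infty$, because $m\varepsilon\le n^2/m$ when $n<m$. Let $\zeta\to0$. By the local limit theorem,
$$\frac{P[\nu_x=i]}{\pi_\theta(i)}=\frac{\pi_{n-\theta}(n-i)}{\pi_n(n)}\to1$$
uniformly for $|i-\theta|\le\zeta\sqrt n$. If $\zeta$ tends to 0 slowly enough, we also have
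$$P[|Y-\theta|>\zeta\sqrt n]\le\frac{\theta+3\theta^2}{\zeta^4n^2}=o(1/m).$$
Thus $\varepsilon'=P[Y\notin I]$ satisfies $\varepsilon'\le(1+o(1))\varepsilon$.

Put $d=E[Y-\theta;Y\in I]$, so that $d^2=o(\theta\varepsilon')$ by (7). From $e^y\ge1+y+\frac12y_+^2$, the expectation in (1) is at least
$$1-\varepsilon'+ud+\tfrac12u^2v,\qquad\text{where }v=E[(Y-\theta)^2;\ Y\in I,\ u(Y-\theta)>0].$$
We need only consider $ud<0$, and we claim that $v/\theta$ is then bounded away from 0. If $\theta_0>0$, this follows from (7), since both $E(Y-\theta)_+^2$ and $E(Y-\theta)_-^2$ are of order $\theta$. If $\theta_0=0$, then $d<0$, so $u>0$ and $v\ge(1-\theta)^2\pi_\theta(1)$.

Minimizing over $u$, we get
$$e^{-J}\ge1-\varepsilon'-O(d^2/\theta)=1-(1+o(1))\varepsilon' .$$
Together with (2), this proves (8).

### 4. The case $w=o(\sqrt\theta)$

Here $\theta\to\infty$ and $\ell=\log(\sqrt\theta/w)\to\infty$. Each of the intervals $[a,\theta]$ and $[\theta,b]$ contains at least $w/2$ integers within distance $w$ of $\theta$. Each of these integers has $\pi_\theta$-mass of order $\theta^{-1/2}$. Using one interval or the other in (1), according to the sign of $u$, we find $J\le\ell+O(1)$.

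Under $Q$, the positive and negative parts of $\nu_x-\theta$ have the same mean, and one of them is bounded by $w$. So $E_Q|\nu_x-\theta|\le2w$, and the event
$$\mathcal A=\{|\nu_x-\theta|\le40w,\ |\nu_{x'}-\theta|\le40w\}$$
has $Q(\mathcal A)\ge9/10$.

Under $P$, the first condition in $\mathcal A$ has probability $O(w/\sqrt\theta)$. Given values of $(U,V)$ which satisfy it, $W$ is binomial with variance of order $\theta$. The second condition thus has conditional probability $O(w/\sqrt\theta)$, and $P(\mathcal A)=O(e^{-2\ell})$. It follows that
$$H(U,V,W)\ge Q(\mathcal A)\log\frac1{P(\mathcal A)}-\log2\ge\frac95\,\ell-O(1).$$
This contradicts (5) and (6).

### 5. The remaining case

Now $\varepsilon$ and $w/\sqrt\theta$ are bounded away from 0. In particular $\theta_0>0$. Subtract $\theta/2$ from each of $U,V,W$ and divide by $\sqrt\theta$; this does not change the entropies. Under $P$, the normalized triple has bounded exponential moments of every order and converges in law to $\lambda^{\otimes3}$. Here $\lambda$ is Gaussian if $\theta_0=\infty$, and is a centered and rescaled Poisson law otherwise.

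We may suppose that
$$(a-\theta)/\sqrt\theta\to\alpha\in[-\infty,0],\qquad(b-\theta)/\sqrt\theta\to\beta\in[0,\infty].$$
When $\theta_0<\infty$, we may also suppose that $a$ is constant and that $b$ is constant or tends to infinity. Let $I_0=[\alpha,\beta]\cap\mathbb R$ and let $Y_0$ have law $\lambda*\lambda$. Then $P[Y_0\notin I_0]=\lim\varepsilon>0$. Define $J_0$ by
$$e^{-J_0}=\inf_uE[e^{uY_0};\,Y_0\in I_0].$$

We first check that $\limsup J\le J_0<\infty$. Suppose $\alpha<0<\beta$. The convex functions of $u$ in (1), after rescaling $u$, converge pointwise to the function just written. This limit tends to infinity at both ends, so the infima converge.

Otherwise $\theta_0$ is finite, by the hypothesis on $w$, and is a positive integer equal to $a$ or $b$. Then $J_0=-\log\pi_{\theta_0}(\theta_0)$. Let $\sigma$ be the law on $\{\lfloor\theta\rfloor,\lceil\theta\rceil\}\subset I$ with mean $\theta$. Jensen's inequality gives $J\le H(\sigma\mid\pi_\theta)$, and the right side tends to $J_0$.

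By (5) and (6), the entropy of the triple is therefore bounded. The inequality $E_Q\varphi\le H(U,V,W)+\log E_Pe^\varphi$, for functions $\varphi$ of the triple, shows that the normalized variables are uniformly integrable under $Q$. Let $Q_0$ be a limit of their joint laws.

From now on $(U,V,W)$ has law $Q_0$, and entropies are taken with respect to powers of $\lambda$. The sums $U+V$ and $V+W$ are centered and belong to $I_0$. Since relative entropy is jointly lower semicontinuous,
$$H(U,V)\le J_0,\qquad H(V,W)\le J_0,\qquad H(U,V,W)\le\tfrac32J_0.\tag{9}$$
If $\alpha$ or $\beta$ is 0, both sums vanish almost surely, and we shrink $I_0$ to $\{0\}$. In all cases the infimum defining $J_0$ is now attained at some $u$. Consider the symmetric probability
$$Q^*(dy,dz)=e^{J_0+u(y+z)}\mathbf 1_{I_0}(y+z)\,\lambda(dy)\lambda(dz).$$
As $U+V$ is centered, $H(U,V)$ equals $J_0$ plus the relative entropy of the law of $(U,V)$ with respect to $Q^*$. By (9), the pair $(U,V)$ has law $Q^*$, and so has $(V,W)$. Hence
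$$H(U,V)=H(V,W)=J_0,\qquad H(U)=H(V).$$

The conditional mutual information of $U$ and $W$ given $V$ is non-negative, that is,
$$H(U,V,W)+H(V)\ge H(U,V)+H(V,W).$$
With (9), this gives $H(V)\ge J_0/2$. The mutual information of $U$ and $V$, which is $J_0-2H(V)$, must then vanish. So $Q^*$ is a product measure.

This is impossible. In the Gaussian case, both marginals of $Q^*$ are equivalent to $\lambda$, and a product structure would force $P[Y_0\in I_0]=1$. In the Poisson case, return to the integer scale, and let $a,b$ be the end points of the limiting interval, after shrinking if it took place.

- If $a\ge1$, then $Q^*$ charges $(a,0)$ and $(0,a)$, but not $(0,0)$.
- If $a=0$, then $1\le b<\infty$, and $Q^*$ charges $(b,0)$ and $(0,b)$, but not $(b,b)$.

The theorem is proved. ∎

## C. The kernel estimator

Let $K_n(x,y)$ be a non-negative Borel function of $\langle x,y\rangle$ with $\int K_n(x,y)\,d\mu(y)=1$. Put
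$$\widetilde f_n(x)=\frac1n\sum_{i=1}^nK_n(x,X_i),\qquad v_n=\int K_n(x,y)^2\,d\mu(y).$$
The shape of $K_n$ may change with $n$. For $f=1$, the variance of $\widetilde f_n(x)$ is $(v_n-1)/n$, and that of a histogram with $m$ cells is $(m-1)/n$. The two are thus matched when $v_n=m$.

### 1. Comparison with the histogram

Let $F=\sup f$, and define $\delta_n>0$ by
$$\frac{nF}m\,\psi(\delta_n)=\log m .$$
If $m\log m=o(n)$, then $F\delta_n$ is equivalent to $(2Fm\log m/n)^{1/2}$. The second theorem is the following.

*Let $m=m(n)\to\infty$, with $m\le n$ and $m\le v_n<\infty$. Suppose that one of these conditions holds:*

*(i) $f=1$, the dimension being allowed to depend on $n$;*

*(ii) $s$ is fixed, $f$ is a fixed continuous density, and for every $\tau>0$,*
$$\int_{|x-y|>\tau}K_n(x,y)^2\,d\mu(y)=o(v_n).$$

*Then for every $\eta>0$, with probability tending to 1,*
$$\|\widehat f_n-E\widehat f_n\|\le(1+\eta)F\delta_n,\qquad\|\widetilde f_n-E\widetilde f_n\|\ge(1-\eta)F\delta_n .$$

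*Proof.* Let $\eta<1/8$, and write
$$\delta=\delta_n,\qquad L=\log m,\qquad\theta=nF/m\ge1,\qquad t=nF\delta .$$
Since $\delta^2/(2+\delta)\le\psi(\delta)\le\delta^2/2$, we have
$$\delta\le L+2,\qquad2L\le\theta\delta^2\le L(L+4),\qquad t^2=nFm\,\theta\delta^2\ge2L\,nFm.\tag{10}$$

Each $N_j$ has variance at most $\theta$. Bennett's inequality and the convexity of $\psi$ give
$$P[|N_j-EN_j|>(1+\eta)\theta\delta]\le2e^{-\theta\psi((1+\eta)\delta)}\le2m^{-1-\eta}.$$
Summing over $j$ proves the first assertion.

For the second, put $K=(m/v_n)^{1/2}K_n$, so that $\int K\,d\mu\le1$ and $\int K^2d\mu=m$. Let
$$Z(x)=\sum_i\big(K(x,X_i)-EK(x,X_i)\big).$$
It suffices to show that $\operatorname{ess\,sup}Z\ge(1-4\eta)t$ with probability tending to 1.

Suppose first that $K>2t$ on a set of positive measure. Choose $x$ uniformly in $\{x:K(x,X_1)>2t\}$, independently of the other observations. The first term of $Z(x)$ exceeds $2t-F$. The remaining sum is centered, with variance at most $nFm=o(t^2)$. So $Z(x)\ge t$ with probability tending to 1, which settles this case. We may now suppose $K\le2t$.

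*Localization.* Let $\alpha=L^{-1/2}$ and $R_x=\{y:K(x,y)>\alpha m\}$. The area $r$ of $R_x$ is at most $1/(\alpha m)$. Write $K=K^0+K^1$, where $K^1$ is the restriction of $K$ to $R_x$, and correspondingly $Z=Z^0+Z^1$. Then $\int(K^0)^2d\mu\le\alpha m$.

A sum of independent non-negative variables, whose second moments add up to $v$, falls $y$ below its mean with probability at most $e^{-y^2/(2v)}$. By (10), for large $n$,
$$P[Z^0(x)\le-\eta t]\le e^{-\eta^2L/\alpha}\le m^{-2}.\tag{11}$$

Let $\Omega=S$ in case (i). In case (ii), let $\Omega$ be a sufficiently small fixed cap around a point where $f=F$. In both cases, for large $n$,
$$EK(x,X_1)^2\ge(1-\eta/2)Fm\qquad(x\in\Omega).$$

*Estimate at one point.* We show that, for large $n$ and all $x\in\Omega$, the event $\mathcal A_x=\{Z^1(x)\ge(1-3\eta)t\}$ satisfies
$$P(\mathcal A_x)\ge q:=m^{-1+\eta/3}.\tag{12}$$
We use a change of measure. Put
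$$\xi=K^1(x,\cdot),\qquad\delta'=(1-\eta)\delta,\qquad g=1+\delta'\xi/m,\qquad h=g/Eg,$$
where expectations refer to $f\mu$. We have $1\le Eg\le1+F\delta/m\to1$ and $\operatorname{Var}\xi\ge(1-\eta/2-o(1))Fm$. Let $P'$ be the law of a sample with density $hf$.

Apply Jensen's inequality to the concave function $\psi(y)/y$, which vanishes at 0, and to the measure $K\,d\mu$, whose mass is at most 1. This gives
$$\int\psi(\delta'K/m)\,d\mu\le\psi(\delta')/m .$$
Since $Eg\ge1$, we deduce
$$nE[h\log h]\le nE\psi(g-1)\le\theta\psi(\delta')\le(1-\eta)L .$$
The left side is the mean of $\log(dP'/dP)$ under $P'$.

By (10), $h\le1+2\theta\delta^2=O(L^2)$. We also have $h\log^2h\le C\psi(h-1)(1+\log_+h)$ with an absolute constant $C$. So the variance of $\log(dP'/dP)$ under $P'$ is $O(L\log L)$. Therefore $dP'/dP\le m^{1-\eta/2}$ with $P'$-probability tending to 1.

On the other hand, for large $n$,
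$$E'Z^1(x)=\frac{n\delta'\operatorname{Var}\xi}{m\,Eg}\ge(1-2\eta)t,$$
$$\operatorname{Var}'Z^1(x)\le nE[g\xi^2]\le nFm+2t^2\le3t^2 .$$
Cantelli's inequality gives $P'(\mathcal A_x)\ge\eta^2/(3+\eta^2)$. Intersecting $\mathcal A_x$ with the event on which $dP'/dP\le m^{1-\eta/2}$, we obtain (12).

*Conclusion.* Let $G$ be the proportion, in area, of the points $x\in\Omega$ for which $\mathcal A_x$ occurs. If $P[G\le q/4]>0$, let $Q$ be $P$ conditioned on this event. By Markov's inequality, $Q(\mathcal A_x)\le q/2$ on at least half of $\Omega$. The event $\mathcal A_x$ depends only on the observations in $R_x$. For these points $x$, the usual bound for the relative entropy of two Bernoulli laws gives
$$H_{R_x}(Q)\ge\frac{(P(\mathcal A_x)-Q(\mathcal A_x))^2}{2P(\mathcal A_x)}\ge\frac q8 .$$
By (4),
$$\log\frac1{P[G\le q/4]}\ge\frac{\gamma(Fr)\,\mu(\Omega)\,q}{16\,r}\to\infty,$$
because $q/r\ge\alpha m^{\eta/3}$.

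Thus $G>q/4$ with probability tending to 1. By (11), the proportion of points of $\Omega$ where $Z^0\le-\eta t$ is less than $q/4$, also with probability tending to 1. When both events occur, $Z\ge(1-4\eta)t$ on a set of positive area. ∎

### 2. Necessary condition for convergence

The theorem has the following consequence, which holds for arbitrary non-negative kernels $K_n$ as above and arbitrary dimensions.

*If $f=1$ and $\|\widetilde f_n-1\|\to0$ in probability, then $v_n=o(n/\log n)$.*

*Proof.* If $v_n=\infty$, the kernel is essentially unbounded, and so is $\widetilde f_n$. Suppose then that $\kappa n/\log n\le v_n<\infty$ along a subsequence, with $\kappa>0$. Take $m=\lfloor\kappa n/\log n\rfloor$. Then $\psi(\delta_n)\to\kappa$, and case (i) of the theorem excludes convergence. ∎

In [1], the kernel is proportional to $k((1-\langle x,y\rangle)/h_n^2)$, where $k\ge0$, $h_n\to0$ and
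$$0<\int_0^\infty k(u)u^{(s-3)/2}du<\infty .$$
Fix $s\ge3$. In the variable $u=(1-\langle x,y\rangle)/h_n^2$, the mass of this kernel has density proportional to $k(u)(2u-h_n^2u^2)^{(s-3)/2}$ on $[0,2/h_n^2]$. By dominated convergence, at least half of the mass lies in a cap of radius $O(h_n)$. The Cauchy–Schwarz inequality then gives $h_n^{1-s}=O(v_n)$.

So $h_n^{1-s}=o(n/\log n)$ is necessary for uniform convergence in probability, without the hypothesis $y\int_y^\infty k(u)u^{(s-3)/2}du\to0$ made in [1]. The same change of variable shows that the kernel satisfies the concentration hypothesis in (ii) whenever $\int_0^\infty k(u)^2u^{(s-3)/2}du<\infty$.

## D. Remarks

The constant $c$ in (3) cannot exceed 1. Take arcs on the circle, with $n=2$ and $I=\{0,1\}$; then $p_W=1-2/m$ and $p_H=1-1/m$. Our proof gives no numerical values for $c$ and $m_0$. We do not know whether (3), with $c=0$, holds for every $m$.

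The two bounds of part C cannot be improved in general. For arcs on the circle, with $f=1$ and $m$ of order $n^\kappa$, $0<\kappa<1$, both errors are equivalent in probability to $(2m\log m/n)^{1/2}$ (see [10], [11]).

Both theorems concern the random part of the error, which is the whole error when $f=1$. For a smooth non-constant density, a kernel estimator may of course have a smaller bias than the histogram. The condition $m\log m=o(n)$ is Geffroy's condition [6] for the histogram, and part C shows that no non-negative kernel of the same variance can do without it.

## References

[1] M. Bertrand-Retali and L. Ait-Hennani, *Uniform convergence of density estimators on spheres*, Appl. Math. (Warsaw) 22 (1995), 427–446.

[2] P. J. Bickel and M. Rosenblatt, *On some global measures of the deviations of density function estimates*, Ann. Statist. 1 (1973), 1071–1095.

[3] A. Bristiel and P. Caputo, *Entropy inequalities for random walks and permutations*, arXiv:2109.06009.

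[4] E. A. Carlen, E. H. Lieb and M. Loss, *A sharp analog of Young's inequality on $S^N$ and related entropy inequalities*, J. Geom. Anal. 14 (2004), 487–520.

[5] H. Finner, *A generalization of Hölder's inequality and some probability inequalities*, Ann. Probab. 20 (1992), 1893–1901.

[6] J. Geffroy, *Sur l'estimation d'une densité dans un espace métrique*, C. R. Acad. Sci. Paris Sér. A 278 (1974), 1449–1452.

[7] E. Giné and A. Guillou, *Rates of strong uniform consistency for multivariate kernel density estimators*, Ann. Inst. H. Poincaré Probab. Statist. 38 (2002), 907–921.

[8] J. Jakimiuk, D. Murawski, P. Nayar and S. Słobodianiuk, *Log-concavity and discrete degrees of freedom*, Discrete Math. 347 (2024); arXiv:2205.04069.

[9] B. Levin, *A representation for multinomial cumulative distribution functions*, Ann. Statist. 9 (1981), 1123–1126.

[10] N. V. Smirnov, *On the construction of confidence regions for the density of distribution of random variables*, Dokl. Akad. Nauk SSSR 74 (1950), 189–191 (in Russian).

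[11] W. Stute, *A law of the logarithm for kernel density estimators*, Ann. Probab. 10 (1982), 414–422.

[12] D. W. Walkup, *Pólya sequences, binomial convolution and the union of random sets*, J. Appl. Probab. 13 (1976), 76–85.

[13] N. I. Zderzhikov and D. A. Shabanov, *Extremal distributions for $(a:b)$-cuts in hypergraphs and the coupon collector's problem with group drawings*, arXiv:2611.38970.
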